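\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Arikan}{Ar\i kan}
\newcommand{\Sasoglu}{\c{S}a\c{s}o\u{g}lu}
\newcommand{\prob}{\mathrm{Pr}}

\newtheorem{lemm}{Lemma}

\begin{document}
\title{Fast Polarization by a Change of Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fast polarization lemma bounds the decay of a polarizing process that, at each step, is at most raised to a random power and multiplied by a constant. The constant is the only obstacle in its proof. We remove it by a change of variable that leaves the powers unchanged. Tal's almost sure form of the lemma then follows in a few lines, under the original assumptions.
\end{abstract}

\section{Introduction}
Bounds on the error probability of \Arikan's polar codes \cite{Arikan} rest on fast polarization: a Bhattacharyya parameter that tends to $0$ does so doubly exponentially in the number of polarization steps. \Arikan\ and Telatar \cite{ArikanTelatar} established this for the $2 \times 2$ kernel, and Korada, \Sasoglu, and Urbanke \cite{KSU} for $\ell \times \ell$ kernels. \Sasoglu\ \cite[Lemma 5.9]{Sasoglu} isolated the underlying probabilistic fact.

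\begin{lemm}
\label{lemm:inProbability}
Fix an integer $\ell \geq 2$ and constants $K \geq 1$ and $D_1, \ldots, D_\ell > 0$. Let $B_0, B_1, \ldots$ be independent and uniform on $\{1, \ldots, \ell\}$. Consider random variables $Z_0, Z_1, \ldots$ in $[0,1]$ that satisfy
\begin{equation}
\label{eq:recursion}
Z_{m+1} \leq K \cdot Z_m^{S_m} \; , \quad \mbox{where $S_m \triangleq D_{B_m}$} \; ,
\end{equation}
and have an almost sure limit $Z_\infty \in \{0,1\}$. Put $E \triangleq \frac{1}{\ell} \sum_{t=1}^\ell \log_\ell D_t$. If $0 < \beta < E$, then
\begin{equation}
\label{eq:inProbability}
\lim_{m \to \infty} \prob[Z_m \leq 2^{-\ell^{\beta m}}] = \prob[Z_\infty = 0] \; .
\end{equation}
\end{lemm}

Tal \cite[Lemma 2]{Tal} strengthened the conclusion so that it covers all large $m$ at once. His statement is the one we will prove.

\begin{lemm}
\label{lemm:almostSure}
Under the assumptions of Lemma~\ref{lemm:inProbability}, if $0 < \beta < E$, then
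\begin{equation}
\label{eq:almostSure}
\lim_{m_0 \to \infty} \prob[\mbox{$Z_m \leq 2^{-\ell^{\beta m}}$ for all $m \geq m_0$}] = \prob[Z_\infty = 0] \; .
\end{equation}
\end{lemm}

The proofs in \cite{ArikanTelatar} and \cite{Sasoglu} bootstrap a weak rate of convergence into a strong one. The simplest earlier proof we know of is Tal's, and we take from it the plan of reducing to the easy case $K=1$. His reduction is approximate. He waits until $Z_m$ stays below a small threshold forever, and from then on bounds $K$ by $Z_m^{-\theta}$ for a small $\theta$. This lowers each power $D_t$ to $D_t - \theta$. The rest of his proof computes the total loss in the exponent $E$ and makes it small, by choosing in turn the threshold, a tolerance on the symbol frequencies, and two waiting times.

Our reduction is exact. We multiply $Z_m$ by a random factor whose distribution does not depend on $m$, and the product satisfies (\ref{eq:recursion}) with $K=1$ and the \emph{same} powers. Hence there is no loss in the exponent to estimate. Nor do we have to wait for the process to stay small: it is enough that the product is below $1$ at a single time. The same argument shows that convergence of $Z_m$ in probability suffices, and it gives a sharper bound on the decay. Both points are recorded in a remark after the proof.

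The factor is built from a series that arises on unrolling (\ref{eq:recursion}), and such sums have been used before. The closest work is by Hassani and Urbanke \cite[Lemma 6]{HassaniUrbanke}. For the $2 \times 2$ kernel, they write a counterpart of the series in terms of run lengths, bound its exponential moment, and combine this with a preliminary rate of polarization. For general kernels, the partial sums appear in \cite[Equation (14)]{HMTU}. There they are bounded by their number of terms, and fast polarization is invoked to absorb that bound. In probability theory the series is called a perpetuity, and using it as the stationary solution of a random affine recursion is standard \cite{Vervaat,Brandt}. Our observation is that no quantitative estimate of the series is needed. It suffices that the series is finite and has the same distribution from every starting time.

Section~\ref{sec:almostSure} proves Lemma~\ref{lemm:almostSure}, and Section~\ref{sec:inProbability} deduces Lemma~\ref{lemm:inProbability}. Beyond elementary facts, we use only the strong law of large numbers.

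\section{Proof of Lemma~\ref{lemm:almostSure}}
\label{sec:almostSure}
Let $F$ be the event that $Z_m \leq 2^{-\ell^{\beta m}}$ for all sufficiently large $m$. The events in (\ref{eq:almostSure}) increase to $F$, so the limit there equals $\prob[F]$. On $F$ we have $Z_m \to 0$, and hence $\prob[F] \leq \prob[Z_\infty = 0]$. We must show the reverse inequality.

The variables $\log_\ell S_m$ are i.i.d.\ with mean $E$. By the strong law of large numbers, outside a null set which we discard,
\begin{equation}
\label{eq:growth}
S_n S_{n+1} \cdots S_{m-1} = \ell^{Em + o(m)} \quad \mbox{as $m \to \infty$, for every fixed $n$} \; .
\end{equation}
Since $E > 0$, the series
\[
R_n \triangleq \frac{1}{S_n} + \frac{1}{S_n S_{n+1}} + \frac{1}{S_n S_{n+1} S_{n+2}} + \cdots
\]
converges, and multiplying it by $S_n$ gives $S_n R_n = 1 + R_{n+1}$. Our change of variable is
\[
X_n \triangleq K^{R_n} Z_n \; .
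\]
By (\ref{eq:recursion}),
\[
X_{n+1} \leq K^{1 + R_{n+1}} Z_n^{S_n} = K^{S_n R_n} Z_n^{S_n} = X_n^{S_n} \; ,
\]
and the constant is gone. Iterating, and using $K^{R_m} \geq 1$, we obtain
\begin{equation}
\label{eq:iterated}
Z_m \leq X_m \leq X_n^{S_n S_{n+1} \cdots S_{m-1}} \; , \quad \mbox{for all $m > n$} \; .
\end{equation}

If $X_n < 1$, then (\ref{eq:growth}), (\ref{eq:iterated}), and $\beta < E$ show that $F$ occurs. For any $r > 0$, we have $X_n < 1$ whenever $Z_n < K^{-r}$ and $R_n \leq r$. Also, $R_n$ has the same distribution as $R_0$, because the $S_m$ are i.i.d. Therefore,
\begin{equation}
\label{eq:oneTime}
\prob[F] \geq \prob[X_n < 1] \geq \prob[Z_n < K^{-r}] - \prob[R_0 > r] \; .
\end{equation}
Since $Z_n \to Z_\infty$ in probability, letting $n \to \infty$ gives $\prob[F] \geq \prob[Z_\infty = 0] - \prob[R_0 > r]$. Since $R_0$ is finite, letting $r \to \infty$ completes the proof. \hfill $\blacksquare$

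\medskip
\emph{Remark.} Still assuming $0 < \beta < E$, the proof gives two further facts.

First, almost sure convergence of $Z_m$ may be weakened to convergence in probability. It was used only to get $\prob[F] \leq \prob[Z_\infty = 0]$, and for this it is enough that a subsequence converges almost surely to $Z_\infty$.

Second, the event $G \triangleq \bigcup_n \{X_n < 1\}$ is contained in $F$, and (\ref{eq:oneTime}) holds with $G$ in place of $F$. Thus $G$ equals $\{Z_\infty = 0\}$ up to a null set. By (\ref{eq:iterated}), almost surely on $\{Z_\infty = 0\}$ there is a random $c > 0$ such that
\[
Z_m \leq 2^{-c \, S_0 S_1 \cdots S_{m-1}} \; , \quad \mbox{for all sufficiently large $m$} \; .
\]
The process $Z_m = 2^{-S_0 S_1 \cdots S_{m-1}}$ shows that this is best possible in general, up to the value of $c$.

\section{Proof of Lemma~\ref{lemm:inProbability}}
\label{sec:inProbability}
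As in \cite{Tal}, we derive (\ref{eq:inProbability}) from (\ref{eq:almostSure}). Because $\ell^{\beta m} \geq 1$,
\[
\prob[\mbox{$Z_k \leq 2^{-\ell^{\beta k}}$ for all $k \geq m$}] \leq \prob[Z_m \leq 2^{-\ell^{\beta m}}] \leq \prob[Z_m \leq 1/2] \; .
\]
The left side tends to $\prob[Z_\infty = 0]$ by Lemma~\ref{lemm:almostSure}. So does the right side, since $Z_m \to Z_\infty$ in probability and $Z_\infty \in \{0,1\}$. \hfill $\blacksquare$

\begin{thebibliography}{9}

\bibitem{Arikan}
E.~\Arikan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~55, no.~7, pp.~3051--3073, 2009.

\bibitem{ArikanTelatar}
E.~\Arikan\ and E.~Telatar, ``On the rate of channel polarization,'' in \emph{Proc. IEEE Int. Symp. Inform. Theory}, 2009, pp.~1493--1495. We refer to the version arXiv:0807.3806.

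\bibitem{KSU}
S.~B. Korada, E.~\Sasoglu, and R.~Urbanke, ``Polar codes: Characterization of exponent, bounds, and constructions,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, no.~12, pp.~6253--6264, 2010.

\bibitem{Sasoglu}
E.~\Sasoglu, ``Polarization and polar codes,'' \emph{Found. Trends Commun. Inform. Theory}, vol.~8, no.~4, pp.~259--381, 2012.

\bibitem{Tal}
I.~Tal, ``A simple proof of fast polarization,'' arXiv:1704.07179, 2017.

\bibitem{HassaniUrbanke}
S.~H. Hassani and R.~Urbanke, ``On the scaling of polar codes: I. The behavior of polarized channels,'' arXiv:1001.2766, 2010.

\bibitem{HMTU}
S.~H. Hassani, R.~Mori, T.~Tanaka, and R.~Urbanke, ``Rate-dependent analysis of the asymptotic behavior of channel polarization,'' arXiv:1110.0194, 2011.

\bibitem{Vervaat}
W.~Vervaat, ``On a stochastic difference equation and a representation of non-negative infinitely divisible random variables,'' \emph{Adv. Appl. Probab.}, vol.~11, no.~4, pp.~750--783, 1979.

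\bibitem{Brandt}
A.~Brandt, ``The stochastic equation $Y_{n+1} = A_n Y_n + B_n$ with stationary coefficients,'' \emph{Adv. Appl. Probab.}, vol.~18, no.~1, pp.~211--220, 1986.

\end{thebibliography}

\end{document}
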